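# Demystifying the Termination of Nonconvex SGD: A Sharp Cube Law for the Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

Most iterates of a long run of stochastic gradient descent (SGD) on a smooth nonconvex function are nearly stationary, but this does not tell us which one to return. We determine how good the last iterate can be when our only freedom is to choose when to stop. We give a randomized stopping rule that reads only the stochastic gradients SGD has already computed. With bounded variance and the classical stepsize, it stops after at most $T$ steps on average, and the final gradient norm exceeds $\lambda T^{-1/4}$ with probability at most $\exp(-c\lambda^3)$, for $\lambda$ between a constant and order $T^{1/4}$. Thus *unclipped SGD with heavy-tailed noise has a last iterate with lighter than Gaussian tails in this range*. No stopping rule does better, at any such level and for any constant stepsize up to the classical one. The rule also detects the onset of stationarity with nearly optimal delay. In contrast, we show that the *expected* squared gradient norm at a given index cannot be certified from any number of runs. These results answer two questions of Dutta et al. (2023).

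## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is smooth, nonconvex and bounded below, for instance an empirical risk. Given unbiased estimates $g_t$ of $\nabla F(x_t)$ and stepsizes $\gamma_t>0$, SGD iterates
$$x_{t+1}=x_t-\gamma_tg_t.\tag{2}$$

With a stepsize of order $T^{-1/2}$, a typical one of the first $T$ iterates has gradient norm $O(T^{-1/4})$ (Ghadimi and Lan, 2013). This scale is optimal (Arjevani et al., 2019). Practitioners, however, return the last iterate. This led Dutta et al. (2023) to study the existence and density of stationary iterates in the tail of a run. They left open whether the first stationary iterate can be detected, and how SGD can be terminated other than by exhausting a budget.

The two standard ways of stopping are unsatisfactory. At a deterministic time, the gradient can have constant size however long the run is (Drori and Shamir, 2020). At a uniformly random time, its norm can exceed $\lambda T^{-1/4}$ with probability of order $\lambda^{-2}$, because even a noiseless run can spend that fraction of its time on such a slope. So we ask: *by watching an unmodified run, how reliably and how soon can we stop it at a stationary point?*

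Our contributions are as follows.

- We find the optimal tail of the gradient norm at the last iterate, up to constants in the exponent (Theorem 1). One rule attains it at all levels simultaneously. It needs no clipping, no additional gradient evaluations, and no moments beyond the second.
- It follows that terminating constant-stepsize SGD with $\|\nabla F\|^2\le\epsilon$ at confidence $1-\delta$ costs $\Theta(\epsilon^{-2}\ln(1/\delta))$ expected iterations (Corollary 1). There is no factor $\ln(1/\epsilon)$, although the run is monitored throughout.
- We bound the delay in detecting stationarity from above and below (Theorems 3 and 4). We also show that the detection problem is unsolvable if stationarity is defined through an expectation over runs (Theorem 5).

## 2 Brief literature review

**Convergence diagnostics** for constant stepsizes go back to Pflug (1983); see also Chee and Toulis (2018). Pesme et al. (2020) showed that Pflug's test can fail even on quadratics, and proposed a test based on the distance travelled.

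**Certificates computed from the run.** Aolaritei and Jordan (2025) and Bonnerjee and Ramdas (2026) give anytime-valid bounds for nonconvex SGD. These control a weighted average of past squared gradient norms, not the gradient at the returned point. Two earlier rules are close to ours in spirit. Fang et al. (2019) stop SGD when it stays in a ball and return an average, assuming a Lipschitz Hessian and bounded, dispersive noise. Yu and Li (2023) stop random reshuffling when the gradient accumulated over an epoch is small.

**Certificates that use additional work.** Ghadimi and Lan (2013) and Patel (2022) test candidate points with fresh samples. SPECTRA (2027) builds certification into a new proximal method. Pausing to resample can be cheaper than passive monitoring at high confidence, and our lower bounds do not apply to it.

**High probability bounds.** With only finite variance, guarantees for plain SGD at a fixed horizon depend polynomially on $1/\delta$ (Sadiev et al., 2023; see also Wu, 2026). Logarithmic dependence is usually obtained by changing the update, for example by clipping (Cutkosky and Mehta, 2021). We keep the update and let the horizon be random.

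**Borrowed tools.** Our counter $W_j$ is a capped CUSUM statistic (Page, 1954), and logarithmic delays are familiar from Lorden (1971). The update of our stopping probability resembles $\alpha$-investing (Foster and Stine, 2008). We use an exponential inequality of the type in Bercu and Touati (2008). The lower bounds combine the tent perturbations of Lipschitz regression (Tsybakov, 2009) with Bernoulli noise as in Arjevani et al. (2019). Theorem 5 uses the rare-event idea of Bahadur and Savage (1956).

## 3 Assumptions

**Assumption 1 (Global minimum).** $F$ attains its minimum $F_\star$, and $F(x_0)-F_\star\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

Let $\mathcal F_t$ be the history before $g_t$ is drawn, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. Both $x_t$ and $\gamma_t$ are $\mathcal F_t$-measurable. Put
$$G_t=\|\nabla F(x_t)\|^2,\qquad r_t=\mathbb EG_t,\qquad \xi_t=g_t-\nabla F(x_t),\qquad \nu_t=\mathbb E_t\|\xi_t\|^2 .$$

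**Assumption 3 (Expected smoothness; Khaled and Richtárik, 2022).** We have $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|g_t\|^2\le2A(F(x_t)-F_\star)+BG_t+C$.

Since $G_t\le2L(F(x_t)-F_\star)$, this gives
$$\nu_t\le2\bar A(F(x_t)-F_\star)+C,\qquad \bar A:=A+L(B-1)_+.$$
Our sharp results concern the bounded variance class $\mathcal P(L,\sigma,\Delta)$, in which $\nu_t\le\sigma^2$. For $\gamma_t\le1/L$, smoothness gives the usual inequality
$$\mathbb E_tF(x_{t+1})\le F(x_t)-\tfrac12\gamma_tG_t+\tfrac12L\gamma_t^2\nu_t.\tag{3}$$

We call $x_t$ *$\epsilon$-stationary* if $G_t\le\epsilon$. A *stopping rule* is a time $\tau$ such that $\{\tau=t\}$ is determined by $x_0,\dots,x_t$, by $g_0,\dots,g_{t-1}$, and by a random seed independent of the run. It may depend on $L,\sigma,\Delta$ and the stepsizes. Its output is the last iterate $x_\tau$.

## 4 Analysis

**The rule.** Fix $\epsilon\in(0,\sigma^2]$, an integer block length $k\ge2\sigma^2/\epsilon$, and an integer memory $\Lambda\ge1$. Set
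$$a=\frac{k\epsilon}{2\sigma^2}\ge1,\qquad R=4^a .$$
Block $j\ge0$ consists of the steps $jk\le t<(j+1)k$. Let $\bar g_j$ be the average of its stochastic gradients, and let $D_j=\max_{jk\le t\le(j+1)k}\|x_t-x_{jk}\|$. Its *score* is
$$Y_j=\frac{L^2D_j^2+\|\bar g_j\|^2}{400\,\epsilon}+\frac1{800\,k\sigma^2}\sum_{t\in\text{block }j}\|g_t\|^2 .$$
Start from $W_0=\Lambda$ and $q_0=1$. After block $j$, do the following.

1. Set $W_{j+1}=\min\{\Lambda,(W_j+Y_j-1)_+\}$. Call the block *clear* if $W_{j+1}=0$.
2. If the block is clear, stop at $\tau=(j+1)k$ with probability $q_j$, and set $q_{j+1}=\min\{1,Rq_j\}$.
3. If it is not clear, set $q_{j+1}=\max\{q_j/2,\ (j+2)^{-2}\}$.

We denote this rule by $\mathrm{Stop}(\epsilon,k,\Lambda)$. It stores two vectors and a few scalars. All proofs are in Appendix A.

**Myth I: Without clipping, heavy-tailed noise gives a heavy-tailed output.** Our main result shows that the choice of stopping time suffices to prevent this.

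**Theorem 1 (Cube law).** *There are absolute constants $c_1,c_2>0$ with the following property. Run SGD with a constant stepsize $\gamma$. Let $T>0$ and $\epsilon=\Delta/(\gamma T)$, and suppose that $100L\gamma\sigma^2\le\epsilon\le\min\{\sigma^2,L\Delta\}$. Let*
$$\mathcal U=\Big[160\sqrt\epsilon,\ \min\{\sigma/3,\sqrt{L\Delta}/6\}\Big].$$

*(i) Take $k=\lfloor1/(32L\gamma)\rfloor$ and $\Lambda=\lceil\sqrt{L\Delta/\epsilon}\,\rceil$. On every problem in $\mathcal P(L,\sigma,\Delta)$, the rule $\mathrm{Stop}(\epsilon,k,\Lambda)$ has $\mathbb E\tau\le T$ and*
$$\mathbb P(\|\nabla F(x_\tau)\|>u)\le\exp\Big(-\frac{c_1u^3}{L\gamma\sigma^2\sqrt\epsilon}\Big)\qquad\text{for all }u\in\mathcal U.$$

*(ii) Let $\tau$ be any stopping rule with $\mathbb E\tau\le T$ throughout $\mathcal P(L,\sigma,\Delta)$. For each $u\in\mathcal U$, some one-dimensional problem in the class has*
$$\mathbb P(\|\nabla F(x_\tau)\|>u)\ge\exp\Big(-\frac{c_2u^3}{L\gamma\sigma^2\sqrt\epsilon}\Big).$$

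The largest admissible stepsize is the classical one, $\gamma=\sqrt{\Delta/(100L\sigma^2T)}$. For this stepsize $\epsilon=10\sigma\sqrt{L\Delta/T}$, and the optimal probability of exceeding $\lambda\sqrt\epsilon$ is $\exp(-\Theta(\lambda^3))$.

The cube has a simple explanation. A gradient of size $u$ persists over a distance of order $u/L$. A run that looks stationary moves by about $\gamma\sqrt\epsilon$ per step at most, on average over a block. It therefore collects about $u/(L\gamma\sqrt\epsilon)$ samples of that gradient, and each sample carries information $u^2/\sigma^2$.

The difficulty is that the rule has many opportunities to be misled, and a union bound over them would cost a factor $\ln T$. The randomization avoids this. The probability $q_j$ can grow only when the rule actually risks stopping, so the sum of all $q_j$ used during a run has bounded expectation (Lemma 1).

The upper bound comes from a more general statement.

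**Theorem 2 (Reliability).** *Suppose Assumptions 1–3 hold, with arbitrary stepsizes. Let $160\sqrt\epsilon\le u\le\sigma$ and $m=\min\{\Lambda,\lfloor u/(160\sqrt\epsilon)\rfloor\}$. Then $\mathrm{Stop}(\epsilon,k,\Lambda)$ satisfies*
$$\mathbb P\Big(\tau<\infty,\ \|\nabla F(x_\tau)\|>u,\ \max_{\tau-\Lambda k\le t<\tau}\nu_t\le\sigma^2\Big)\le\exp\Big(-\frac{mku^2}{6000\,\sigma^2}\Big).$$

*Remark 1.* The proof never uses the update (2). Theorem 2 therefore also holds when the rule monitors momentum SGD, Adam, or any other method that queries $g_t$ at $x_t$.

**Corollary 1 (Cost of termination).** *Let $\epsilon\le\min\{\sigma^2/8,L\Delta/32\}$ and $\delta<1/2$. Consider all constant stepsizes and stopping rules such that $\mathbb P(G_\tau>\epsilon)\le\delta$ throughout $\mathcal P(L,\sigma,\Delta)$. The smallest worst-case value of $\mathbb E\tau$ among them is*
$$\Theta\Big(\frac{L\Delta\sigma^2}{\epsilon^2}\ln\frac1\delta\Big).$$

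**Legend I: One can tell when SGD has become stationary.** Our rule does not wait for a worst-case horizon. Put $d_j=\lceil\log_2(j+1)/a\rceil$, and let $\rho=\inf\{t:G_t\le\epsilon\}$ be the first $\epsilon$-stationary index.

**Theorem 3 (Promptness).** *Suppose Assumptions 1–3 hold, and let $\tau$ be given by $\mathrm{Stop}(\epsilon,k,\Lambda)$.*

*(i) Fix $j$ and $m\ge4\Lambda+2d_j$. Suppose that on the window $jk\le t<(j+m)k$ we have $\gamma_t\le1/(32Lk)$, the average of $r_t$ is at most $\epsilon$, and the average of $\mathbb E\nu_t$ is at most $\sigma^2$. Then $\mathbb P(\tau\le(j+m)k)\ge19/20$.*

*In the remaining parts, assume that $\nu_t\le\sigma^2$ and $\gamma_t=\gamma\le1/(32Lk)$ for all $t$.*

*(ii) Let $D=(4\Lambda+2d_{\lceil\rho/k\rceil}+1)k$. With probability at most $1/20$, the iterates $x_\rho,\dots,x_{\rho+D}$ are all $\epsilon$-stationary and yet $\tau>\rho+D$.*

*(iii) If $\Lambda=1$, then $\mathbb P\big(\rho\le(2^a-2)k,\ \tau>\rho+7k\big)\le1/10$.*

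*(iv) $\mathbb E\tau\le4\Lambda k+\Delta/(30\gamma\epsilon)$.*

Take $\Lambda=1$ and $k=\lfloor1/(32L\gamma)\rfloor$. By (ii), a run that remains stationary is stopped after a delay
$$O\Big(\frac1{L\gamma}+\frac{\sigma^2}\epsilon\ln(2+L\gamma\rho)\Big).\tag{4}$$
Part (iii) does not require the run to remain stationary. Inequality (3) gives $\mathbb E\rho\le3\Delta/(\gamma\epsilon)$. So if $\gamma$ is at most a small multiple of $\epsilon/(L\sigma^2\ln(2+L\Delta/\epsilon))$, then with probability at least $4/5$ the rule stops no later than $O(1/(L\gamma))$ steps after the *first* stationary iterate. Neither logarithm can be removed.

**Theorem 4 (Delay lower bound).** *Let $\max\{\epsilon,L\gamma\sigma^2\}\le u^2\le\min\{\sigma^2/2,L\Delta/4\}$. Suppose a stopping rule has $\mathbb P(\tau<\infty,\|\nabla F(x_\tau)\|>u)\le1/4$ throughout $\mathcal P(L,\sigma,\Delta)$. Suppose also that $\mathbb P(\tau\le\rho+D)\ge1/2$ on every problem in the class for which, almost surely, $\rho\le\Delta/(\gamma\epsilon)$ and $G_t\le\epsilon$ for all $t\ge\rho$. Then*
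$$D+1+\frac u{L\gamma\sqrt\epsilon}\ \ge\ \frac{\sigma^2}{3u^2}\ln\frac{L\Delta}{64u^2}.$$

For $u=160\sqrt\epsilon$, this matches (4) up to constant factors and an additive $O(1/(L\gamma))$.

**Expected smoothness and decreasing stepsizes.** Theorem 3(i) converts any bound on a window average of $r_t$ into a termination guarantee. Here are two instances.

**Corollary 2.** *Suppose Assumptions 1–3 hold and $\epsilon\le L\Delta$. Set*
$$\sigma^2=\max\{\epsilon,4\bar A\Delta+C\},\quad k=\lceil2\sigma^2/\epsilon\rceil,\quad\gamma=\frac1{32Lk},\quad T=k\lceil128L\Delta/\epsilon\rceil .$$
*Then $\mathrm{Stop}(\epsilon,k,1)$ satisfies $\mathbb P(\tau\le T)\ge19/20$ and $\mathbb E[G_\tau\mathbf 1_{\tau\le T}]\le4024\,\epsilon$.*

*Remark 2.* Let $\gamma_t=\gamma_0/\sqrt{t+1}$ with $\gamma_0\le1/L$, and let $\nu_t\le\sigma^2$. By (3), the average of $r_t$ over $[T/2,T)$ is $O(\ln T/\sqrt T)$. Hence $\mathrm{Stop}(\epsilon,\lceil2\sigma^2/\epsilon\rceil,1)$ stops within $O(\epsilon^{-2}\ln^2(1/\epsilon))$ steps with probability at least $19/20$. Neither the stepsizes nor the rule involve a budget.

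**Myth II: Repeating the experiment reveals when $r_t\le\epsilon$.** Dutta et al. formulate detection in terms of $r_t$. In that form the answer is negative.

**Theorem 5.** *Fix a problem in $\mathcal P(L,\sigma,\Delta)$, deterministic stepsizes, an index $t$, and $\eta\in(0,1)$. There is a problem in $\mathcal P(L,\sqrt2\sigma,\Delta)$, with one more coordinate, that has two properties. With probability at least $1-\eta$, all its iterates and stochastic gradients equal those of the original run, padded by a zero. Its expected squared gradient norm at time $t$ is at least*
$$r_t+\tfrac18L^2\sigma^2\sum_{s<t}\gamma_s^2 .$$

At the classical stepsize and for $t\ge T/2$, the increase is at least $L\Delta/1600$, which does not decay with $T$. Since $\eta$ is arbitrary, no finite number of runs can exclude it.

> **Open questions.** (i) Does the cube law persist when $\bar A>0$? (ii) Can the tail be improved when each $g_t$ is the gradient of an $L$-smooth summand? Our lower bounds use general unbiased estimators.

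## 5 Conclusion

An unmodified run of nonconvex SGD contains enough information to stop it reliably at the classical rate. Under bounded variance and constant stepsizes, we determined the optimal tail of the output and the cost of a prescribed confidence, and we nearly determined the detection delay. The results are theoretical: we report no experiments, and we have not optimized the numerical constants.

## Appendix A: Proofs

For the analysis, the run and the recursions for $W_j$ and $q_j$ continue after $\tau$. They do not depend on the rule's coins. Let $I_j$ indicate that block $j$ is clear, and put
$$S_j=\prod_{i<j}(1-q_iI_i).$$
Both $q_j$ and $S_j$ are $\mathcal F_{jk}$-measurable. Given the run, the probability that $\tau=(j+1)k$ is $S_jq_jI_j=S_j-S_{j+1}$. By induction,
$$q_j\ge(j+1)^{-2},\qquad q_{j+1}\le Rq_j,\qquad q_{j+1}\le(j+2)^{-2}+\tfrac12q_j+Rq_jI_j.\tag{5}$$

### A.1 Three lemmas

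**Lemma 1.** *If $(M_j)$ is a nonnegative supermartingale for $(\mathcal F_{jk})$, then $\sum_j\mathbb E[S_jq_jM_j]\le3R\,\mathbb EM_0$.*

*Proof.* We have $\mathbb E[S_jq_jI_jM_{j+1}]\le\mathbb E[S_jM_j]-\mathbb E[S_{j+1}M_{j+1}]$, so these terms sum to at most $\mathbb EM_0$. Let $\Sigma_N=\sum_{j\le N}\mathbb E[S_jq_jM_j]$, which is finite. Multiply the last inequality in (5) by $S_{j+1}M_{j+1}$, use $S_{j+1}\le S_j\le1$, and sum. This gives
$$\Sigma_N\le\tfrac{\pi^2}6\,\mathbb EM_0+\tfrac12\Sigma_N+R\,\mathbb EM_0 .$$
Hence $\Sigma_N\le(4+2R)\,\mathbb EM_0$, and $R\ge4$. ∎

**Lemma 2.** *(i) If block $j$ is clear, then $j+1\ge\Lambda$, and $\sum_{i=j-m+1}^jY_i\le m$ for every $1\le m\le\Lambda$.*

*(ii) If $\tau>(j+m)k$, then $m\le2\Lambda+d_j+2\sum_{i=j}^{j+m-1}Y_i$.*

*Proof.* (i) The counter decreases by at most one per block. So $W_{j+1}=0$ forces $j+1\ge\Lambda$, and $W_{j+1-i}\le i<\Lambda$ for $0\le i<m$. The cap was therefore inactive in the last $m$ updates, and
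$$0=W_{j+1}\ge\sum_{i=j-m+1}^j(Y_i-1).$$

(ii) Among the blocks $j,\dots,j+m-1$, let $m_1$ be clear and $m_0$ not clear. The nonnegative integer $\lceil\log_R(1/q_i)\rceil$ is at most $d_j$ at $i=j$. A clear block that does not stop the run has $q_i<1$, so it lowers this integer by one. Any other block raises it by at most one. Thus $m_1\le m_0+d_j$.

Also $W_{i+1}-W_i\le Y_i-(1-I_i)$. Summing gives $m_0\le\Lambda+\sum_iY_i$. Now use $m=m_0+m_1$. ∎

**Lemma 3.** *Let $\chi_t\in\{0,1\}$ be $\mathcal F_t$-measurable, and suppose $\gamma_t\le1/(32Lk)$ on block $j$. With $t$ ranging over that block,*
$$\mathbb E_{jk}\Big[Y_j\prod_t\chi_t\Big]\le\frac1{400k}\sum_t\mathbb E_{jk}\Big[\chi_t\Big(\frac{3G_t}\epsilon+\frac{2\nu_t}{\sigma^2}\Big)\Big].$$

*Proof.* On the event $\prod_t\chi_t=1$, the score is unchanged if each $g_t$ is replaced by $\chi_t\nabla F(x_t)+\chi_t\xi_t$, including in the sums $\sum\gamma_tg_t$ that define $D_j$. Make this replacement. Let $\bar G$ and $\bar\nu$ be the block averages of $\mathbb E_{jk}[\chi_tG_t]$ and $\mathbb E_{jk}[\chi_t\nu_t]$. Cauchy–Schwarz, orthogonality of martingale increments, and Doob's $L^2$ inequality give
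$$\mathbb E_{jk}L^2D_j^2\le\frac{2\bar G+8\bar\nu/k}{1024},\qquad\mathbb E_{jk}\|\bar g_j\|^2\le2\bar G+\frac{2\bar\nu}k,\qquad\mathbb E_{jk}\sum_t\|g_t\|^2=k(\bar G+\bar\nu).$$
Substitute these into the score, using $1/k\le\epsilon/(2\sigma^2)$ and $\epsilon\le\sigma^2$. ∎

### A.2 Proof of Theorem 2

Let $h=20\sqrt\epsilon$, so that $mh\le u/8$. Fix $i\ge0$, put $b=\|\nabla F(x_{ik})\|$, and let $t$ range over $ik\le t<(i+m)k$. Define
$$E_i=\Big\{b\ge\tfrac78u,\quad Y_i+\dots+Y_{i+m-1}\le m,\quad\nu_t\le\sigma^2\text{ for all these }t\Big\}.$$
By Cauchy–Schwarz, the condition on the scores alone implies
$$L\sum_{l=i}^{i+m-1}D_l\le\frac u8,\qquad\Big\|\sum_tg_t\Big\|\le\frac{mku}8,\qquad\sum_t\|g_t\|^2\le800\,mk\sigma^2.\tag{6}$$
In particular, $\nabla F$ stays within $u/8$ of $\nabla F(x_{ik})$ up to and including time $(i+m)k$. By Lemma 2(i), if the event in the theorem occurs, then $\tau=(i+m)k$ for some $i\ge0$ for which $E_i$ occurs.

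We first bound the conditional probability of $E_i$. Assume $b\ge7u/8$, so that $u/8\le b/7$. Let $X_t=\langle g_t,\nabla F(x_{ik})\rangle/b$. Let $\chi_t$ indicate that $\nu_t\le\sigma^2$ and $\|\nabla F(x_t)-\nabla F(x_{ik})\|\le b/7$. When $\chi_t=1$,
$$\mathbb E_tX_t\ge\tfrac67b,\qquad\mathbb E_tX_t^2\le V:=\sigma^2+(\tfrac87b)^2 .$$

For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, the difference of the logarithms vanishes at zero, and its derivative $y(1+y/2+y^2/2)/(1+y+y^2/2)$ has the sign of $y$. Apply this with $y=-\theta X_t$, where $\theta>0$ is $\mathcal F_{ik}$-measurable. Successive conditioning gives
$$\mathbb E_{ik}\prod_t\chi_te^{-\theta X_t-\theta^2X_t^2/2}\le\exp\big(mk(-\tfrac67\theta b+\tfrac12\theta^2V)\big).$$
On $E_i$, (6) shows that the product is at least $\exp(-mk(\theta b/7+400\theta^2\sigma^2))$. Markov's inequality with the best $\theta$ yields
$$\mathbb P(E_i\mid\mathcal F_{ik})\le\exp\Big(-\frac{mk(5b/7)^2}{2(801\sigma^2+(8b/7)^2)}\Big)\le\exp\Big(-\frac{mku^2}{4200\,\sigma^2}\Big).$$
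The last step uses that the fraction increases with $b$, together with $b\ge7u/8$ and $u\le\sigma$.

By (5), the probability of $\tau=(i+m)k$ given the run is at most $R^{m-1}S_iq_i$. This bound is $\mathcal F_{ik}$-measurable. Sum over $i$ and apply Lemma 1 with $M\equiv1$. The probability in the theorem is then at most
$$3R^m\exp\Big(-\frac{mku^2}{4200\,\sigma^2}\Big).$$
Finally, $3R^m\le e^{2.5am}$ and $am=mk\epsilon/(2\sigma^2)\le mku^2/(51200\sigma^2)$. Since $\frac1{4200}-\frac{2.5}{51200}\ge\frac1{6000}$, the theorem follows. ∎

### A.3 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* If $m\ge4\Lambda+2d_j$ and $\tau>(j+m)k$, then Lemma 2(ii) gives $\sum_{i=j}^{j+m-1}Y_i\ge m/4$. By Markov's inequality and Lemma 3, with $t$ ranging over these $m$ blocks,
$$\mathbb P\big(\tau>(j+m)k,\ \text{all }\chi_t=1\,\big|\,\mathcal F_{jk}\big)\le\frac1{100\,mk}\sum_t\mathbb E_{jk}\Big[\chi_t\Big(\frac{3G_t}\epsilon+\frac{2\nu_t}{\sigma^2}\Big)\Big].\tag{7}$$

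(i) Take $\chi_t=1$ in (7) and take expectations.

(ii) Apply (7) on the event $\{\lceil\rho/k\rceil=j\}\in\mathcal F_{jk}$, with $m=4\Lambda+2d_j$ and $\chi_t=\mathbf 1\{G_t\le\epsilon\}$. Then sum over $j$.

(iii) Let $\rho\le(2^a-2)k$ and $j=\lceil\rho/k\rceil$. Then $d_j\le1$, so $m=6$ is allowed, and $(j+6)k\le\rho+7k$. Put $Z=\max_{0\le s\le7k}\mathbb E[G_{\rho+s}\mid\mathcal F_\rho]^{1/2}$, which is finite. Smoothness and Minkowski's inequality give
$$Z\le\sqrt\epsilon+7kL\gamma Z+L\gamma\sigma\sqrt{7k}\le1.06\sqrt\epsilon+\tfrac7{32}Z.$$
Hence $Z^2\le2\epsilon$. Take $\chi_t=1$ in (7) and condition on $\mathcal F_\rho$. The resulting bound is $8/100$.

(iv) Fix an integer $N\ge1$ and let $\tau'=\min\{\tau,Nk\}$. Lemma 2(ii) with $j=0$ gives
$$\tau'/k\le1+2\Lambda+2\sum_{j<\tau'/k}Y_j .$$
The event $\{j<\tau'/k\}$ is determined by $\mathcal F_{jk}$ and the independent coins. Lemma 3 and inequality (3) therefore give, respectively,
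$$\mathbb E\tau'\le3\Lambda k+\frac3{200\epsilon}\mathbb E\sum_{t<\tau'}G_t+\frac{\mathbb E\tau'}{100},\qquad\mathbb E\sum_{t<\tau'}G_t\le\frac{2\Delta}\gamma+L\gamma\sigma^2\,\mathbb E\tau'.$$
Use $L\gamma\sigma^2\le\epsilon/64$, rearrange, and let $N\to\infty$. ∎

*Proof of Corollary 2.* The parameters satisfy $L\gamma^2T\le\Delta/(15\sigma^2)$. For $t\le T$, define
$$M_t=(1+L\bar A\gamma^2)^{T-t}\big(F(x_t)-F_\star+\tfrac12(T-t)LC\gamma^2\big).$$
Then $M_0\le2\Delta$ and $\nu_t\le2\bar AM_t+C$. By (3), $\mathbb E_tM_{t+1}\le M_t-\gamma G_t/2$. It follows that $\mathbb E\nu_t\le\sigma^2$ and
$$\frac1T\sum_{t<T}r_t\le\frac{4\Delta}{\gamma T}\le\epsilon.$$
Theorem 3(i) with $j=0$ proves the first claim.

Let $\bar\xi_j$ be the average noise in block $j$. A clear block has $Y_j\le1$, so
$$G_{(j+1)k}\le(\|\bar g_j\|+2LD_j+\|\bar\xi_j\|)^2\le4000\epsilon+2\|\bar\xi_j\|^2.$$
For $jk<T$ we have $\mathbb E_{jk}\|\bar\xi_j\|^2\le(2\bar AM_{jk}+C)/k$. Apply Lemma 1 to the supermartingale that equals $2\bar AM_{jk}+C$ for $jk<T$ and zero afterwards. Since $a\le3/2$, we have $R\le8$, and
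$$\mathbb E[G_\tau\mathbf 1_{\tau\le T}]\le4000\epsilon+6R\sigma^2/k\le4024\epsilon.\qquad∎$$

### A.4 A family of hard problems

Fix a constant stepsize $\gamma$, an integer $K\ge1$, and numbers $0<v\le b$ with $L\gamma\sigma^2\le b^2\le\sigma^2/2$. Put $\ell=b/L$ and $p=b^2/\sigma^2\le1/2$.

For $\omega\in\{0,1\}^{\{0,\dots,K\}}$, let $\phi_\omega$ be the piecewise linear function on $[0,K\ell]$ with $\phi_\omega(i\ell)=\omega_i$. Set $H=v+b\phi_\omega$ on this interval. Extend it by $H(x)=H(0)$ for $x<0$, and by $H(x)=(H(K\ell)-L(x-K\ell))_+$ for $x>K\ell$. Define
$$F(x)=\int_x^\infty H(y)\,dy,\qquad x_0=0.$$
Then $F'=-H$ is $L$-Lipschitz, and $F$ attains its minimum $0$. With $|\omega|=\sum_i\omega_i$,
$$F(0)\le vK\ell+b\ell\min\{|\omega|,K\}+2b^2/L.\tag{8}$$

At $x\in[0,K\ell]$ the oracle returns $-(v+Z\sigma^2/b)$, where $Z$ is Bernoulli with mean $p\phi_\omega(x)$. Elsewhere it returns the exact gradient. It is unbiased, and its variance is at most $\sigma^2$.

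Call a step with $Z=1$ a *kick*. The iterates never move left. From $[0,K\ell]$, an ordinary step has length $\gamma v\le p\ell$, and a kick has length between $\gamma v$ and $2\ell$.

**Lemma 4.** *Let $\omega\le\omega'$ coordinatewise. Let $E$ be an event determined by the seed and the history up to $\tau$. Suppose that on $E$ we have $\tau<\infty$ and $x_\tau\le K\ell$, and at most $N$ steps before $\tau$ start in $\{\phi_\omega\ne\phi_{\omega'}\}$. Then $\mathbb P_{\omega'}(E)\ge e^{-2pN}\mathbb P_\omega(E)$.*

*Proof.* Fix the seed and a history in $E$. Its probability is a product of Bernoulli probabilities, and the factors agree wherever $\phi_\omega=\phi_{\omega'}$. Elsewhere, a kick is at least as likely under $\omega'$, and an ordinary step has likelihood ratio at least $1-p\ge e^{-2p}$. Sum over histories and average over the seed. ∎

**Proposition 1.** *Let $v=\sqrt{\Delta/(32\gamma T)}$. Suppose that $v\le2u$, that $L\gamma\sigma^2\le4u^2$, and that $u^2\le\min\{\sigma^2/8,L\Delta/32\}$. If a stopping rule has $\mathbb E\tau\le T$ throughout $\mathcal P(L,\sigma,\Delta)$, then some one-dimensional problem in the class has*
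$$\mathbb P(\|\nabla F(x_\tau)\|>u)\ge e^{-100X},\qquad X:=\frac{u^3}{L\gamma\sigma^2v}.$$

*Proof.* Use the family with $b=2u$ and $K=\lfloor L\Delta/(4vb)\rfloor\ge2$. Then $\Delta/8\le vK\ell\le\Delta/4$.

Let $\pi$ be the law under which the $\omega_i$ are independent Bernoulli variables with mean $\theta=v/(64b)$. Let $\Omega=\{\omega:|\omega|\le vK/(8b)\}$. Markov's inequality gives $\pi(\Omega)\ge3/4$.

Call $\omega$ *admissible* if $|\omega|\le vK/(8b)+1$. For such $\omega$, (8) gives $F(0)\le9\Delta/32+12u^2/L\le\Delta$, so the problem belongs to the class. Let $\delta$ be the largest value of $\mathbb P_\omega(|F'(x_\tau)|>u)$ over admissible $\omega$.

*Step 1: the rule often stops inside $[0,K\ell]$.* Let $\omega\in\Omega$. Kicks traverse disjoint intervals, and each is contained in $((i-1)\ell,(i+3)\ell)$ for some $i$ with $\omega_i=1$. Their total length is therefore at most $4\ell|\omega|\le K\ell/2$. At most $2T$ ordinary steps cover a distance of at most $2T\gamma v=\Delta/(16v)\le K\ell/2$. So $x_t\le K\ell$ for $t\le2T$, and Markov's inequality gives $\mathbb P_\omega(x_\tau\le K\ell)\ge1/2$.

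Let $E_i$ be the event that $x_\tau\le K\ell$ and that $i\ell$ is the nearest grid point to $x_\tau$, with ties broken to the left. We have shown that
$$\sum_{\omega\in\Omega}\pi(\omega)\sum_i\mathbb P_\omega(E_i)\ge\frac38.\tag{9}$$

*Step 2: it cannot exclude a steep point where it stops.* If $\omega_i=1$, then $|F'(x_\tau)|\ge v+b/2>u$ on $E_i$. Hence, for admissible $\omega$,
$$\sum_{i:\,\omega_i=1}\mathbb P_\omega(E_i)\le\delta.\tag{10}$$

Now let $\omega\in\Omega$ and $\omega_i=0$. Changing $\omega_i$ to $1$ gives an admissible $\omega'$. The functions $\phi_\omega$ and $\phi_{\omega'}$ differ only on an interval of length $2\ell$, from which at most $N=2\ell/(\gamma v)+1$ steps can start. Since $2pN\le32X+1$, Lemma 4 gives
$$\pi(\omega)\mathbb P_\omega(E_i)\le\theta^{-1}e^{32X+1}\pi(\omega')\mathbb P_{\omega'}(E_i).$$
The map $(\omega,i)\mapsto(\omega',i)$ is injective. So (9) and (10) yield
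$$\frac38\le\delta\big(1+\theta^{-1}e^{32X+1}\big),\qquad\text{and hence}\qquad\delta\ge\frac v{2000u}e^{-32X}.$$
Finally, $u/v\ge1/2$ and $u/v\le4X$. Therefore $\ln(2000u/v)\le17u/v\le68X$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* (i) We have $1/(32L\gamma)\ge3\sigma^2/\epsilon\ge3$. So $k\ge2\sigma^2/\epsilon$ and $k\ge1/(64L\gamma)$. Since $\Lambda\le2L\Delta/\epsilon$, Theorem 3(iv) gives $\mathbb E\tau\le T/4+T/30\le T$.

For $u\in\mathcal U$, the integer in Theorem 2 is $m=\lfloor u/(160\sqrt\epsilon)\rfloor\ge u/(320\sqrt\epsilon)$. The tail bound follows with $c_1=1/(320\cdot64\cdot6000)$.

(ii) Apply Proposition 1, in which $v=\sqrt{\epsilon/32}$. This gives $c_2=100\sqrt{32}$. ∎

*Proof of Corollary 1.* For the upper bound, set
$$\epsilon'=\frac\epsilon{160^2},\qquad k=\Big\lceil\max\Big\{\frac{2\sigma^2}{\epsilon'},\frac{6000\sigma^2}\epsilon\ln\frac1\delta\Big\}\Big\rceil,\qquad\gamma=\frac1{32Lk},$$
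and use $\mathrm{Stop}(\epsilon',k,1)$. Theorem 2 with $u=\sqrt\epsilon$ gives the confidence, and Theorem 3(iv) gives the expected time.

For the lower bound, suppose that a stepsize $\gamma$ and a rule achieve the confidence with $\mathbb E\tau\le T<\infty$ throughout the class. We verify the hypotheses of Proposition 1 with $u=\sqrt\epsilon$.

First, $L\gamma\sigma^2\le4\epsilon$. Otherwise, take $F(x)=L\|x\|^2/2$ on $\mathbb R^2$ with $G_0=2\epsilon$. Let the noise be perpendicular to $x_t$, with length $\sigma$ and a random sign. If $G_t\ge2\epsilon$, then
$$G_{t+1}=(1-L\gamma)^2G_t+L^2\gamma^2\sigma^2\ge2\epsilon(1-2L\gamma)+4L\gamma\epsilon=2\epsilon .$$
So no iterate is $\epsilon$-stationary, which is a contradiction.

Second, $v\le u$. Consider the noiseless problem with $x_0=0$ and $F'=-2u$ up to the point $\Delta/(4u)$, after which $F'$ rises to zero at rate $L$. Its initial gap is $\Delta/2+2\epsilon/L\le\Delta$. It has $G_t=4\epsilon$ for all $t\le\Delta/(8\gamma\epsilon)$. Since $\delta<1/2$, we get $T\ge\Delta/(16\gamma\epsilon)$, that is, $v^2\le\epsilon/2$.

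Proposition 1 now gives
$$\ln\frac1\delta\le\frac{100u^3}{L\gamma\sigma^2v}\le\frac{100u^4}{L\gamma\sigma^2v^2}=\frac{3200\,\epsilon^2T}{L\Delta\sigma^2}.\qquad∎$$

### A.6 Proof of Theorem 4

Use the family of Section A.4 with $v=\sqrt\epsilon$, $b=u$ and $K=\lfloor L\Delta/(4u^2)\rfloor\ge L\Delta/(8u^2)$. By (8), every member belongs to the class. Let $\omega^{(i)}$ have ones exactly in positions $0,\dots,i$. Put
$$J=\lceil3+pD\rceil,\qquad N=D+1+\frac\ell{\gamma v}=D+1+\frac u{L\gamma\sqrt\epsilon}.$$

Fix $i$ with $i+J\le K$. Under $\omega^{(i)}$, the time $\rho$ is the first at which $x_t\ge(i+1)\ell$. All later iterates are $\epsilon$-stationary, and $\rho\le K\ell/(\gamma v)+1\le\Delta/(\gamma\epsilon)$. Moreover, $|F'|>u$ on $[0,i\ell]$.

By the two hypotheses, with probability at least $1/4$ we have both $x_\tau>i\ell$ and $\tau\le\rho+D$. On this event $x_\tau\le(i+J)\ell$, and at most $N$ steps have started to the right of $i\ell$. Lemma 4 gives
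$$\mathbb P_{\omega^{(K)}}\big(\tau<\infty,\ i\ell<x_\tau\le(i+J)\ell\big)\ge\tfrac14e^{-2pN}.$$

For $i=0,J,2J,\dots$ these events are disjoint, and under $\omega^{(K)}$ each of them implies $|F'(x_\tau)|>u$. Therefore $\lfloor K/J\rfloor\le e^{2pN}$, and
$$\frac{L\Delta}{8u^2}\le K\le2Je^{2pN}\le2(4+pN)e^{2pN}\le8e^{3pN}.$$
Take logarithms and recall that $p=u^2/\sigma^2$. ∎

### A.7 Proof of Theorem 5

For $Q>0$, let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(y)=L\min\{y,(2Q-y)_+\}$ for $y\ge0$. The objective $F(x)+\psi(y)$, started at $(x_0,0)$, is $L$-smooth and has the same initial gap as $F$. For $s\le t$, put
$$y_s^*=2Q-Q\prod_{s\le i<t}(1+L\gamma_i)^{-1}\in[Q,2Q).$$
For $s<t$, an exact gradient step of size $\gamma_s$ maps $\pm y_s^*$ to $\pm y_{s+1}^*$. Also $y_t^*=Q$.

Keep the original oracle in the coordinates $x$. In the new coordinate return the exact derivative, with one exception. If $s<t$ and $y_s=0$, then with probability $p_s=\gamma_s^2\sigma^2/(4Q^2)$ return $\pm y_{s+1}^*/\gamma_s$, with an independent uniform sign. This time-dependent noise has mean zero and variance at most $\sigma^2$.

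Choose $Q$ so large that $\sum_{s<t}p_s\le\eta$. The probability that $y$ ever leaves zero is $1-\prod_{s<t}(1-p_s)$, which lies between $\frac12\sum_{s<t}p_s$ and $\eta$. If $y$ does leave zero, then $|y_t|=Q$ and $|\psi'(y_t)|=LQ$. Hence
$$\mathbb E\,\psi'(y_t)^2\ge\tfrac12L^2Q^2\sum_{s<t}p_s=\tfrac18L^2\sigma^2\sum_{s<t}\gamma_s^2.\qquad∎$$
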